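# TWO LAYERS OF LINEAR SELF-ATTENTION CAN OUTPERFORM ANY NUMBER OF FIXED GRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two layers of linear self-attention were recently shown to beat two fixed preconditioned gradient steps on a three-atom ensemble. We prove that two layers beat every number of such steps. This holds in every dimension, at every context length, and for Gaussian inputs with any covariance law having nine moments, once the label noise exceeds a threshold. The ratio of excess risks is unbounded. For isotropic inputs in dimension at least six, we locate the threshold. With $n$ examples and noise variance $\tau^2\le n$, the optimal excess risk over all two-layer parameters has order exactly $n^{-3}$. When $\tau^2\asymp n^\alpha$, the smallest depth that beats all fixed-step predictors is two for $\alpha>1/2$ and three for $-1<\alpha<1/2$. In particular, it is three at every constant noise level. All constructions use one head and no additional coordinates.

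## 1 INTRODUCTION

A layer of linear self-attention (LSA) can execute a preconditioned gradient step on the examples in its prompt (von Oswald et al., 2023; Ahn et al., 2023). This suggests measuring a network by the number of fixed steps needed to match its risk. Anonymous (2026) formalises this scale as the *oracle ladder*. The main theorem of that paper places depth two beyond the second rung on a three-atom ensemble and a neighbourhood of it. On those atoms, however, four fixed steps are already Bayes optimal (Section 5). The result is therefore compatible with the view that a shallow network is worth a few extra steps.

We show that on ordinary Gaussian regression tasks a shallow network can lie beyond every rung.

1. **Separation from the whole ladder.** For every covariance law with nine moments, the excess risk of depth two is at most $C\lambda^{-2}$ times that of any fixed chain, where $\lambda$ is the optimal ridge parameter. The constant does not depend on the length of the chain or on its preconditioners.
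2. **The exact rate at depth two.** For isotropic inputs and $d\ge6$, the optimal excess risk of unrestricted two-layer LSA is $\Theta(n^{-3})$. The lower bound covers all parameters, including those that mix features with labels.
3. **The critical depth.** In the same setting, the depth needed to pass the ladder changes from three to two at $\tau^2=n^{1/2+o(1)}$. A constant depth suffices at every polynomially small noise level.
4. **Stronger competitors.** When the noise is large and varies between tasks, two layers beat every predictor that is linear in the labels.

## 2 Related work

**Attention and iterative solvers.** Ahn et al. (2023) identify a sparse parametrisation of LSA with preconditioned gradient descent. Our covariance-adaptive constructions use the GD++ layers of von Oswald et al. (2023), which also transform the features. Vladymyrov et al. (2024) show that GD++ solves least squares to accuracy $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ layers at condition number $\kappa$. We use the same Newton–Schulz mechanism beyond depth two. They also construct a two-layer model that adapts to two noise levels as $n\to\infty$, and Proposition 6 borrows its label rescaling.

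For noiseless tasks, Gatmiry et al. (2024) prove depth lower bounds of order $\sqrt\kappa$ for restricted attention and $\log\kappa$ for unrestricted attention. Chen et al. (2026) improve on scalar gradient steps at equal depth by adding connections between loops. These comparisons concern the speed of convergence. Ours gives the competitor unlimited steps and arbitrary matrix preconditioners.

**Gradient descent and ridge regression.** Ali et al. (2019) bound the risk of gradient flow by a constant multiple of the ridge risk. Richards et al. (2021) compare the two methods over finite tuning grids. Sonthalia et al. (2024) recover ridge exactly using coordinatewise step sizes that depend on the design, a dependence that fixed steps exclude. Our bound for the ladder uses two classical ideas: Laguerre's observation that real-rooted polynomials are log-concave between their zeros, and sublevel estimates of van der Corput type (see Carbery et al., 1999). We prove the version we need.

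## 3 Setting

**Tasks.** A task draws $\Sigma\succ0$ from a law with $\mathbb E\|\Sigma\|^9<\infty$. Given $\Sigma$, the inputs $x_1,\dots,x_n,x_q\in\mathbb R^d$ are independent $\mathcal N(0,\Sigma)$ vectors. The labels are $y_i=w^\top x_i+\tau\varepsilon_i$, with $w\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,I_n)$. The variables $w,\varepsilon,\tau$ are independent of each other, of $\Sigma$ and of the inputs. Let $X$ have rows $x_i^\top$, and put

$$\hat\Sigma=\frac{X^\top X}{n},\qquad b=\frac{X^\top y}{n},\qquad \hat c=\frac{|y|^2}{n},\qquad \lambda=\frac{\mathbb E\tau^2}{n}\in(0,\infty).$$

The *isotropic family* has $\Sigma=I$ and non-random $\tau$.

**Architecture.** The model is that of Ahn et al. (2023) and Anonymous (2026). The context tokens are $z_i=(x_i;y_i)$ and the query token is $(x_q;0)$. A layer with parameters $P,Q\in\mathbb R^{(d+1)\times(d+1)}$ acts on each token by

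$$z\mapsto(I+PSQ)z,\qquad S=\frac1n\sum_{i=1}^n z_iz_i^\top,$$

where $S$ is formed from the current context tokens. The prediction is $-e^\top z$ for the final query token $z$, where $e=e_{d+1}$. We write $\mathrm{LSA}_L$ for the class of all depth-$L$ predictors.

**The oracle ladder.** The class $\mathcal O_l^{\rm fix}$ consists of the predictors $x_q^\top w_l$, where

$$w_0=0,\qquad w_{k+1}=w_k+M_k(b-\hat\Sigma w_k).$$

The $M_k$ are arbitrary real matrices. They may be tuned jointly to the task distribution, but may not depend on the prompt. The whole ladder is $\mathcal O_\infty^{\rm fix}=\bigcup_l\mathcal O_l^{\rm fix}$.

**Risk.** Let $\mathcal R(\hat y)=\mathbb E(\hat y-w^\top x_q)^2$. Conditionally on the inputs, the ridge predictor $\hat y^\star=x_q^\top(\hat\Sigma+\lambda I)^{-1}b$ is the orthogonal projection of $w^\top x_q$ onto linear functions of $y$. It is Bayes optimal when $\tau$ is non-random. Define $\mathcal E(\hat y)=\mathcal R(\hat y)-\mathcal R(\hat y^\star)$. For a class of predictors, $\mathcal E$ denotes the infimum over the class.

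## 4 Instruments

**The residual.** Consider a predictor $x_q^\top\Gamma(\hat\Sigma)b$, and call $\Pi=I-\Gamma\hat\Sigma$ its residual. Ridge has $\Gamma^\star=(\hat\Sigma+\lambda I)^{-1}$ and $\Pi^\star=(I+\hat\Sigma/\lambda)^{-1}$. Since $\mathbb E[bb^\top\mid X]=\hat\Sigma(\hat\Sigma+\lambda I)\succeq\hat\Sigma^2$, the projection property gives

$$\mathcal E=\mathbb E\operatorname{tr}\big[\Sigma(\Gamma-\Gamma^\star)\hat\Sigma(\hat\Sigma+\lambda I)(\Gamma-\Gamma^\star)^\top\big]\ \ge\ \mathbb E\|\Sigma^{1/2}(\Pi-\Pi^\star)\|_F^2. \tag{1}$$

By induction, a fixed chain has

$$\Pi=(I-M_{l-1}\hat\Sigma)\cdots(I-M_0\hat\Sigma). \tag{2}$$

**Scalar layers.** A scalar layer has $P=-\operatorname{diag}(\beta I,a)$ and $Q=\operatorname{diag}(I,0)$. After $k$ such layers, a token $(x;y)$ has become $(t_k(\hat\Sigma)x;\ y-x^\top\gamma_k(\hat\Sigma)b)$ for polynomials $t_k,\gamma_k$. Indeed, $t_0=1$ and $\gamma_0=0$, and substitution gives

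$$t_{k+1}=(1-\beta_k s\,t_k^2)t_k,\qquad \gamma_{k+1}=\gamma_k+a_kt_k^2(1-s\gamma_k).$$

With $s_k=s\,t_k^2$, the residual $\pi=1-s\gamma_L$ of $L$ scalar layers is therefore

$$\pi(s)=\prod_{k<L}(1-a_ks_k),\qquad s_0=s,\qquad s_{k+1}=s_k(1-\beta_ks_k)^2. \tag{3}$$

Two scalar layers realise every preconditioner of the form

$$\gamma(s)=a_0+a_1(1-\beta_0s)^2(1-a_0s). \tag{4}$$

## 5 THEORY

We first bound all rungs of the ladder at once, and then pass below that bound with two layers. A matching lower bound for two layers determines when a third is needed. Proofs are in Appendix A.

**Theorem 1 (Uniform bound for the ladder).** *There is $c>0$, depending only on $d$, $n$ and the law of $\Sigma$, such that for every $\lambda>0$,*

$$\mathcal E(\mathcal O_\infty^{\rm fix})\ge c\,\frac{\lambda^2}{(1+\lambda)^6}.$$

*On the isotropic family one may take $c=c_d\,n^{-2}$.*

**Theorem 2 (Depth-two separation from the whole ladder).** *For all $d,n\ge1$ and every law of $\Sigma$ as above, there is $C<\infty$ such that for every $\lambda>0$,*

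$$\mathcal E(\mathrm{LSA}_2)\ \le\ \frac{33}{(1+\lambda)^6}\,\mathbb E\operatorname{tr}\Big[\Sigma\big((\hat\Sigma-I)^6+(\hat\Sigma-I)^8\big)\Big]\ \le\ \frac{C}{\lambda^2}\,\mathcal E(\mathcal O_\infty^{\rm fix}).$$

*Thus, when $\lambda^2>C$, one two-layer network has lower risk than every fixed chain, by a positive margin that is independent of the chain. On the isotropic family, the factor $C/\lambda^2$ may be taken to be $C_d\,n/\tau^4$.*

On the isotropic family the threshold is $\tau^2\gtrsim\sqrt n$. This includes regimes in which $\lambda\to0$ and the Bayes risk vanishes.

No such separation is possible on the atomic ensembles of Anonymous (2026). Suppose $\hat\Sigma$ takes the values $s_1I,\dots,s_kI$, with distinct $s_j>0$. Let $p$ be the polynomial of degree at most $k$ that interpolates $\lambda/(s+\lambda)$ at $0,s_1,\dots,s_k$. For large $K$, the polynomial $p(s)+Ks\prod_j(s-s_j)$ has $k+1$ real zeros and equals $1$ at the origin. By (2), it is the residual of $k+1$ fixed steps, and these steps reproduce ridge on every atom.

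**Theorem 3 (Exact depth-two rate).** *Let $d\ge6$. There are $c_d,C_d,n_d>0$ such that, on the isotropic family with $n\ge n_d$ and $0<\tau^2\le n$,*

$$c_d\,n^{-3}\le\mathcal E(\mathrm{LSA}_2)\le C_d\,n^{-3}.$$

Counting degrees does not give this lower bound. The depth-two preconditioner is cubic in $\hat\Sigma$, and the cubic Taylor polynomial of ridge has excess risk $O(n^{-4})$. We show that a rank constraint keeps two-layer networks away from that polynomial, even when their parameters diverge.

**Proposition 4 (Upper bounds at low noise).** *On the isotropic family with $\lambda\le1$, for every $L\ge2$ and every even $k\ge2$,*

$$\mathcal E(\mathrm{LSA}_L)\le C_{d,L}\big(\lambda^2n^{-3}+n^{-3\cdot2^{L-2}}\big),\qquad \mathcal E(\mathcal O_{2k+1}^{\rm fix})\le C_{d,k}\big(\lambda^{2-2/k}n^{-2}+n^{-2k}\big).$$

The second bound shows that the isotropic form of Theorem 1 has the correct order in $n$ for fixed $\lambda\le1$. It also has the correct exponent when $\lambda$ is a negative power of $n$.

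Define the *critical depth* $L^\star$ as the least $L$ with $\mathcal E(\mathrm{LSA}_L)<\mathcal E(\mathcal O_\infty^{\rm fix})$.

**Corollary 5 (Critical depth).** *Consider the isotropic family with fixed $d$ and $\tau^2\asymp n^\alpha$. If $d\ge6$, then for all large $n$,*

$$L^\star=\begin{cases}2,&\alpha>1/2,\\ 3,&-1<\alpha<1/2.\end{cases}$$

*For every $d$ and $L\ge2$, if $\alpha>2-3\cdot2^{L-3}$, then $2\le L^\star\le L$ for all large $n$.*

For example, at constant noise and $d\ge6$, the optimal excess risks are $\Theta(n^{-3})$ for two layers, $n^{-4+o(1)}$ for the whole ladder, and $O(n^{-5})$ for three layers.

## 6 GENERALITY

**Label-linear competitors.** Adding weight decay to the gradient steps lets them converge to ridge on bounded designs. With non-random noise, no predictor improves on ridge. When the noise level varies between tasks, two layers do improve on it.

**Proposition 6 (Random noise).** *Fix $d$, $n$ and the law of $\Sigma$. Let $\tau=\theta\tau_0$, where $\tau_0\ge0$ is bounded and not almost surely constant. For all large $\theta$, some two-layer LSA has strictly lower risk than every predictor of the form $\sum_iK_i(X,x_q)y_i$.*

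This class includes ridge itself, as well as fixed gradient chains with momentum, weight decay or iterate averaging.

## 7 Discussion

The number of fixed steps needed to match an attention network can be infinite, already at depth two. In Theorem 2 the advantage comes entirely from adapting to $\hat\Sigma$, since the network used there is linear in the labels. It matches the curvature of the ridge preconditioner, which no fixed chain can do.

Two layers leave a third-order error that does not shrink with the noise. The second-order error of the ladder does shrink, roughly in proportion to $\lambda$. Since $\hat\Sigma-I$ has size $n^{-1/2}$, the two errors balance at $\lambda\approx n^{-1/2}$. This is the transition in Corollary 5.

## 8 Limitations

The results concern optimal parameters, and we make no claim about training. The unbounded ratios are ratios of excess risk, and the absolute gaps can be small. Constants depend on $d$ and are not optimised, so we do not claim that the experiments of Anonymous (2026) lie above the threshold. The lower bound in Theorem 3 is proved only for isotropic inputs and $d\ge6$. We do not determine the critical depth at $\alpha=1/2$, for $\alpha\le-1$, or for general covariance laws at low noise.

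## A PROOFS

Throughout, $h=(1+\lambda)^{-1}$ and $u=s-1$. The ridge preconditioner and residual are

$$\gamma^\star(s)=\frac1{s+\lambda}=h-h^2u+h^3u^2-\frac{h^3u^3}{s+\lambda},\qquad \pi^\star=\lambda\gamma^\star. \tag{5}$$

When $\Sigma=I$, each entry of $\hat\Sigma-I$ is an average of $n$ independent centred variables with all moments. Hence

$$\mathbb E\operatorname{tr}(\hat\Sigma-I)^{2j}\le C_{d,j}\,n^{-j}. \tag{6}$$

**Lemma 7.** *Let $q$ be a product of real polynomials of degree at most one, with a zero in a compact interval $\mathcal I$. For every $\eta>0$, the set of $t\in\mathcal I$ with $e^{-\eta}\le|q(t)|\le e^{\eta}$ has measure at most $4\sqrt\eta\,|\mathcal I|$.*

*Proof.* We may assume $q\not\equiv0$. Its zeros $r_i$ cut $\mathcal I$ into intervals $J$, each with a zero as an endpoint. Inside $J$, the function $\phi=\log|q|$ satisfies

$$\phi''(t)=-\sum_i(t-r_i)^{-2}\le-|J|^{-2}.$$

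Suppose the compact set $\{t\in J:|\phi(t)|\le\eta\}$ has measure $\mu>0$. Its minimum, smallest median and maximum are points $t_0<t_1<t_2$ of the set, with both gaps at least $\mu/2$. By strong concavity, $\phi(t_1)$ exceeds the chord between $t_0$ and $t_2$ by at least

$$\frac{(t_1-t_0)(t_2-t_1)}{2|J|^2}\ge\frac{\mu^2}{8|J|^2}.$$

The excess over the chord is at most $2\eta$, so $\mu\le4\sqrt\eta\,|J|$. Summing over $J$ proves the lemma. □

**Proof of Theorem 1.** *A rank-one decomposition.* Write $\hat\Sigma=\Sigma'+tvv^\top$, where $\Sigma'\succeq0$, $|v|=1$, and $t\ge0$ has a conditional density $f$ given $(\Sigma',v)$. The choice $v=x_1/|x_1|$, $t=|x_1|^2/n$ always works. Choose $R\ge1$ and $\sigma,\delta\in(0,1]$ so that

$$\Omega=\{\|\hat\Sigma\|\le R,\ \ \Sigma\succeq\sigma I,\ \ f(t)\le1/\delta\}$$

has probability at least $1/2$. These choices do not involve $\lambda$.

*The determinant.* Fix any chain and set $\Delta=\Pi(I+\hat\Sigma/\lambda)-I$. For fixed $(\Sigma',v)$, equation (2) gives

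$$q(t):=\det(I+\Delta)=\det(I+\hat\Sigma/\lambda)\prod_k\det(I-M_k\hat\Sigma).$$

Each matrix on the right depends on $t$ through a term of rank at most one, so each determinant is affine in $t$. The first vanishes at $t=-1/\big(v^\top(\Sigma'+\lambda I)^{-1}v\big)$. This point lies in $[-(R+\lambda),0]$ when $\|\Sigma'\|\le R$.

On $\Omega$ we have $\|\Sigma'\|\le R$ and $t\le R$. Apply Lemma 7 on $[-(R+\lambda),R]$, with $\sqrt\eta=\delta/(32(R+\lambda))$. This gives

$$\Pr\big(\Omega,\ e^{-\eta}\le|q|\le e^\eta\big)\le\frac{8\sqrt\eta\,(R+\lambda)}{\delta}=\frac14.$$

*From the determinant to the risk.* If $\|\Delta\|_F\le\eta/(2\sqrt d)$, the eigenvalues $\mu_i$ of $\Delta$ have modulus at most $1/2$. Schur's inequality then gives

$$\big|\log|q|\big|\le2\sum_i|\mu_i|\le2\sqrt d\,\|\Delta\|_F\le\eta.$$

Therefore $\|\Delta\|_F>\eta/(2\sqrt d)$ on a subset of $\Omega$ of probability at least $1/4$. We have $\Pi-\Pi^\star=\Delta\Pi^\star$, and $\Pi^\star\succeq\lambda(R+\lambda)^{-1}I$ on $\Omega$. By (1),

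$$\mathcal E\ge\frac\sigma4\cdot\frac{\lambda^2}{(R+\lambda)^2}\cdot\frac{\eta^2}{4d}\ge\frac{\sigma\delta^4}{2^{24}\,d\,R^6}\cdot\frac{\lambda^2}{(1+\lambda)^6}.$$

*The isotropic constant.* Let $\Sigma=I$ and $n\ge2d+2$. Take instead $v=e_1$, and let $nt$ be the squared distance from the first column of $X$ to the span of the other columns. Then $n\Sigma'$ is the Gram matrix obtained by replacing the first column with its projection onto that span. The variable $nt$ is $\chi^2_{n-d+1}$ and is independent of $\Sigma'$.

By Stirling's bound, the $\chi^2_m$ density is at most $1/(2\sqrt{\pi(m-2)})$ for $m\ge3$. Hence $f\le\sqrt n$. Since $\mathbb E\operatorname{tr}\hat\Sigma=d$, Markov's inequality allows $R=2d$, $\sigma=1$ and $\delta=n^{-1/2}$. The finitely many smaller values of $n$ are absorbed into $c_d$. □

**Lemma 8.** *Suppose $g_1,g_2>0$ and $g_1^2/(4g_2)<g_0<1$. Then two scalar layers realise*

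$$\gamma(s)=g_0-g_1u+g_2u^2-g_3u^3\qquad\text{for some }0<g_3\le4g_2^2/g_1.$$

*Proof.* Put $r=g_2/g_1$. For $K\in(r/2,2r)$, define positive numbers

$$J=\frac{K(2r-K)}{2K-r},\qquad D=\frac{g_1}{2K+J},\qquad a=\frac J{1+J}.$$

Then $K^2+2KJ=r(2K+J)$, so

$$a+D(1-Ku)^2(1-Ju)=(a+D)-g_1u+g_2u^2-DJK^2u^3.$$

The left side has the form (4), because $1-Ju=(1+J)(1-as)$ and $1-Ku=(1+K)\big(1-\frac K{1+K}s\big)$.

As $K\downarrow r/2$, we have $a+D\to1$. As $K\uparrow2r$, we have $a+D\to g_1^2/(4g_2)$. Some $K$ therefore gives $a+D=g_0$. Finally, $DJ\le g_1$ and $K\le2r$ give the bound on $g_3=DJK^2$. □

**Proof of Theorem 2.** Apply Lemma 8 with $(g_0,g_1,g_2)=(h,h^2,h^3)$. Its hypothesis reads $h/4<h<1$, and it gives $0<g_3\le4h^4$. By (5),

$$\gamma-\gamma^\star=u^3\Big(\frac{h^3}{s+\lambda}-g_3\Big).$$

For $s\ge0$, the bracket is a difference of positive numbers, and both $s$ and $h(s+\lambda)$ are at most $1+|u|$. Thus

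$$s(s+\lambda)(\gamma-\gamma^\star)^2\le u^6\big(h^6+16h^8s(s+\lambda)\big)\le h^6u^6\big(1+16(1+|u|)^2\big)\le33h^6(u^6+u^8).$$

Applying this to the eigenvalues of $\hat\Sigma$ in (1) proves the first inequality. The expectation is finite because $\mathbb E\|\Sigma\|^9<\infty$. Theorem 1 gives the second inequality.

On the isotropic family the expectation is at most $C_dn^{-3}$ by (6). The factor is then $C_d/(n\lambda^2)=C_dn/\tau^4$. □

**Proof of Theorem 3.** The upper bound follows from Theorem 2 and (6). If the lower bound fails, there is a sequence of networks and noise levels with $n\to\infty$, $\lambda\le1$ and $n^3\mathcal E\to0$. We pass to subsequences freely, and assume first that $\lambda$ converges. Convergence of polynomials of bounded degree means convergence of their coefficients.

Let $T(s)=h-h^2u+h^3u^2-h^4u^3$, and write its limit as $T_\infty(s)=\sum_{j=0}^3c_js^j$. Since $h\in[1/2,1]$ and $T'=-h^2(1-2hu+3h^2u^2)$, the derivative $T_\infty'$ is a quadratic with no real zero. Hence

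$$3c_1c_3>c_2^2. \tag{7}$$

*Step 1: the networks recover the Taylor polynomial.* Let $S$ be the input Gram matrix, with blocks $\hat\Sigma,b,\hat c$. Put $\Theta=I+P_1SQ_1$ and $p=P_2^\top e$. The prediction is

$$\hat y=-\big(e^\top\Theta+p^\top\Theta S\Theta^\top Q_2\Theta\big)(x_q;0)=:x_q^\top\hat w(\hat\Sigma,b,\hat c), \tag{8}$$

where $\hat w$ is a polynomial of degree at most four. Its derivative $G(Y,c)=\partial_b\hat w(Y,0,c)$ is a matrix polynomial of degree at most three. Since ridge is Bayes optimal here,

$$\mathcal E=\mathbb E\big|\hat w-\gamma^\star(\hat\Sigma)b\big|^2.$$

For $n>d$, let $\hat r=\hat c-b^\top\hat\Sigma^{-1}b$ be the mean squared least-squares residual. Then $n\hat r/\tau^2$ is $\chi^2_{n-d}$ and independent of $(X,b)$. Also $b\mid X\sim\mathcal N(0,\hat\Sigma(\hat\Sigma+\lambda I))$. Set

$$E=\sqrt n\,(\hat\Sigma-I),\qquad \zeta=\sqrt n\,(\hat r/\tau^2-1).$$

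The triple $(E,b,\zeta)$ converges in law to a non-degenerate Gaussian, with $E$ ranging over symmetric matrices. The expression

$$F_n=n^{3/2}(\det\hat\Sigma)^4\Big[\hat w\big(\hat\Sigma,b,\hat r+b^\top\hat\Sigma^{-1}b\big)-T(\hat\Sigma)b\Big]$$

is a polynomial of bounded degree in $(E,b,\zeta)$. It tends to zero in probability, because $n^3\mathcal E\to0$ and $T(\hat\Sigma)-\gamma^\star(\hat\Sigma)=O_P(n^{-2})$.

The coefficients of $F_n$ must tend to zero. Otherwise, dividing by their norm and passing to a limit would give a non-zero polynomial that vanishes almost surely at a non-degenerate Gaussian.

Differentiate $F_n$ in $b$ at $b=0$. Since $\det\hat\Sigma\to1$ uniformly for bounded $E$, the polynomial $n^{3/2}[G(\hat\Sigma,\hat r)-T(\hat\Sigma)]$ in $(E,\zeta)$ tends to zero. It has degree at most three, so its value at $E=\sqrt n(Y-I)$, $\zeta=-\sqrt n$ is $o(n^{3/2})$. We conclude that

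$$G(Y,0)\to T_\infty(Y)\quad\text{uniformly on bounded sets of symmetric }Y. \tag{9}$$

*Step 2: a factorisation of low rank.* Put $\tilde p=P_1^\top p$, $p_0=p^\top e$, $\tilde p_0=\tilde p^\top e$ and $m=d-2$. Choose $U\in\mathbb R^{(d+1)\times m}$ with orthonormal columns orthogonal to $e$, $p$ and $\tilde p$. From now on $Y$ is a symmetric $m\times m$ matrix. Evaluate the polynomial (8) at

$$S=UYU^\top+U\bar b\,e^\top+e\,\bar b^\top U^\top,\qquad (x_q;0)=U\bar x.$$

Write the part linear in $\bar b$ as $\bar b^\top g(Y)\bar x$. By (9), $g(Y)\to T_\infty(Y)$.

The choice of $U$ gives $p^\top S=p_0\bar b^\top U^\top$ and $\tilde p^\top S=\tilde p_0\bar b^\top U^\top$. With $A=U^\top Q_1U$, it follows that

$$p^\top\Theta S=\bar b^\top(p_0I+\tilde p_0AY)U^\top+O(|\bar b|^2),\qquad \Theta U=U+P_1UYA+O(|\bar b|).$$

The term $e^\top\Theta$ in (8) is affine in $S$, so it contributes a constant matrix $C_0$ to $g$. Therefore

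$$g(Y)=C_0+(p_0I+\tilde p_0AY)\begin{pmatrix}I&A^\top Y\end{pmatrix}\mathcal N\begin{pmatrix}I\\ YA\end{pmatrix},\qquad \mathcal N=-\begin{pmatrix}U&P_1U\end{pmatrix}^\top Q_2\begin{pmatrix}U&P_1U\end{pmatrix}. \tag{10}$$

The matrix $\mathcal N$ has size $2m$ and rank at most $d+1$. As $d\ge6$, we have $2m>d+1$, so $\mathcal N$ is singular. The remaining steps show that it is eventually invertible.

*Step 3: $A$ is asymptotically scalar.* The cubic part $g^{(3)}$ of $g$ tends to $c_3Y^3\ne0$. Hence eventually $\tilde p_0\neq0$ and $A\ne0$. Replacing $(P_1,Q_1)$ by $(tP_1,Q_1/t)$ leaves the network unchanged, so we may assume that $\|A\|=1$ and $A\to A_\infty$.

For a unit vector $v$, equation (10) shows that $g^{(3)}(vv^\top)v$ is a multiple of $Av$. This vector tends to $c_3v$, so $A_\infty v\in\operatorname{span}(v)$. As $v$ is arbitrary, $A_\infty=\pm I$. Rescaling by $t=\pm1$ gives $A\to I$.

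*Step 4: division by the linear factor.* Write $\tilde p_0\mathcal N=\begin{pmatrix}N&W\\ V&K\end{pmatrix}$ and $r=-p_0/\tilde p_0$. Then

$$A^{-1}g(Y)=A^{-1}C_0+(Y-rA^{-1})(H_0+H_1+H_2),$$

where $H_0=N$, $H_1=WYA+A^\top YV$ and $H_2=A^\top YKYA$. Comparing homogeneous parts gives

$$YH_2\to c_3Y^3,\qquad YH_1-rA^{-1}H_2\to c_2Y^2,\qquad YH_0-rA^{-1}H_1\to c_1Y.$$

The number $r$ may be unbounded. Put $\kappa=\max(1,|r|)$, and assume that $(1/\kappa,r/\kappa)\to(\sigma,\rho)\ne(0,0)$. Left multiplication by $Y$ is injective on the finite-dimensional space of matrix polynomials of degree at most two, so it can be cancelled in limits. We obtain, in turn,

$$H_2\to q_2Y^2,\qquad H_1/\kappa\to q_1Y,\qquad H_0/\kappa^2\to q_0I,$$

where $q_2=c_3$, $q_1=c_2\sigma+c_3\rho$ and $q_0=c_1\sigma^2+c_2\sigma\rho+c_3\rho^2$. By (7),

$$4q_0q_2-q_1^2=3\Big(c_3\rho+\frac{c_2\sigma}3\Big)^2+\frac43(3c_1c_3-c_2^2)\,\sigma^2>0. \tag{11}$$

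*Step 5: invertibility.* Let $D=\operatorname{diag}(A^{-1}/\kappa,\,I)$ and

$$\mathcal N'=\tilde p_0D^\top\mathcal ND=\begin{pmatrix}N'&W'\\ V'&K\end{pmatrix}.$$

Since $A\to I$, Step 4 gives $N'\to q_0I$ and $K\to q_2I$. It also gives

$$W'Y+YV'=A^{-\top}H_1A^{-1}/\kappa\to q_1Y.$$

Taking symmetric parts yields $BY+YB^\top\to q_1Y$, where $B=(W'+V'^\top)/2$.

The linear map sending $B$ to the polynomial $BY+YB^\top$ is injective. Indeed, a matrix in its kernel is skew, by taking $Y=I$. It then commutes with every symmetric matrix, so it is scalar and hence zero. Thus $B\to q_1I/2$, and

$$\frac{\mathcal N'+\mathcal N'^\top}{2}\to\begin{pmatrix}q_0I&q_1I/2\\ q_1I/2&q_2I\end{pmatrix}.$$

The limit is definite by (11). A real matrix with definite symmetric part is invertible. Hence $\mathcal N'$, and with it $\mathcal N$, is eventually invertible. This contradicts Step 2. □

**Proof of Proposition 4.** *From residuals to risk.* Suppose $\pi=1-s\gamma$ has bounded degree and coefficients, and that $|\pi-\pi^\star|\le C(\epsilon|u|^j+|u|^N)$ for $|u|\le1/2$. We claim that

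$$\mathcal E\le C'(\epsilon^2n^{-j}+n^{-N}). \tag{12}$$

The integrand in (1), at an eigenvalue $s$, is $s(s+\lambda)(\gamma-\gamma^\star)^2$. For $|u|\le1/2$ it equals $(1+\lambda/s)(\pi-\pi^\star)^2\le3(\pi-\pi^\star)^2$. For all other $s\ge0$ it is at most $2s(s+1)\gamma^2+2\le C''u^{2N'}$, for a fixed large $N'\ge N$. Equation (6) now gives (12).

*The network.* Let $N_L=3\cdot2^{L-2}$. We claim that, for $\theta_1,\theta_2$ in a bounded subset of $[0,\infty)$ and all sufficiently small $\rho>0$, some $L$ scalar layers have

$$\pi=\rho(1-\theta_1u+\theta_2u^2)+\rho u^3O(1)+u^{N_L}O(1). \tag{13}$$

Here $O(1)$ denotes a polynomial whose degree and coefficients are bounded uniformly in $\rho,\theta_1,\theta_2$.

For $L=2$, expand

$$\frac{1-\rho(1-\theta_1u+\theta_2u^2)}{1+u}=g_0-g_1u+g_2u^2+\cdots.$$

Then $g_0=1-\rho$ and $g_1,g_2=1+O(\rho)$. Lemma 8 applies for small $\rho$ and gives (13).

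For $L>2$, give the first layer the parameters $\beta_0=1/3$ and $a_0=\theta_1/(1+\theta_1)$. In (3),

$$1-a_0s=\frac{1-\theta_1u}{1+\theta_1},\qquad s_1=\frac49(1+u'),\qquad u'=-\frac34u^2+\frac14u^3.$$

For the remaining layers, take the depth-$(L-1)$ network for the triple $(\rho(1+\theta_1),\,4\theta_2/3,\,0)$, and multiply each of its parameters $a_k,\beta_k$ by $9/4$. These layers contribute that network's residual evaluated at $1+u'$, which is

$$\rho(1+\theta_1)(1+\theta_2u^2)+\rho u^3O(1)+u^{2N_{L-1}}O(1).$$

Multiplying by $1-a_0s$ proves (13).

Now take $(\rho,\theta_1,\theta_2)=(\lambda h,h,h^2)$. By (5), $|\pi-\pi^\star|\le C(\lambda|u|^3+|u|^{N_L})$ for $|u|\le1/2$. Equation (12) gives the first bound for all $\lambda$ below some $\lambda_L>0$. For $\lambda\in[\lambda_L,1]$, use the $O(n^{-3})$ network of Theorem 2, padded with layers that have $P=0$.

*The chain.* Put $\nu=(1-h^2)^{1/k}\in(0,1)$, so that $\nu^k=\lambda h(1+h)\le2\lambda$. Let

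$$\pi(s)=\frac{1-hu}{1+h}\,\big(\nu-(1+\nu)u^2\big)^k.$$

This polynomial has $2k+1$ real zeros, counted with multiplicity. It equals $1$ at $s=0$ because $k$ is even. By (2), it is the residual of $2k+1$ fixed scalar steps.

For $1\le j\le k$ we have $\nu^{k-j}u^{2j}\le\nu^{k-1}u^2+u^{2k}$. Expanding the power therefore gives, for $|u|\le1/2$,

$$|\pi-\lambda h(1-hu)|\le C_k(\nu^{k-1}u^2+u^{2k}).$$

By (5), $|\pi^\star-\lambda h(1-hu)|\le C\lambda u^2$ on the same range. Apply (12) with $\epsilon=\lambda^{1-1/k}$, $j=2$ and $N=2k$. □

**Proof of Corollary 5.** A one-layer prediction is linear in $(\hat\Sigma,b,\hat c)$ and in $x_q$. It is thus a member of $\mathcal O_1^{\rm fix}$ plus a term that is even in $y$. By the symmetry $(w,\varepsilon)\mapsto-(w,\varepsilon)$, the even term can only increase the risk. Hence $L^\star\ge2$. For $\alpha>1/2$, Theorem 2 gives $L^\star=2$ for large $n$.

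Let $\alpha\le1/2$, so that $\lambda\asymp n^{\alpha-1}\to0$. Theorem 1, together with Proposition 4 for arbitrarily large $k$, gives

$$c\,n^{2\alpha-4}\le\mathcal E(\mathcal O_\infty^{\rm fix})\le n^{2\alpha-4+o(1)}.$$

The bound on $\mathcal E(\mathrm{LSA}_L)$ in Proposition 4 is $o(n^{2\alpha-4})$ whenever $3\cdot2^{L-2}>4-2\alpha$. This is the stated condition on $\alpha$, and for $L=3$ it reads $\alpha>-1$.

If $\alpha<1/2$, the ladder has excess risk $o(n^{-3})$. For $d\ge6$, Theorem 3 then excludes depth two. □

**Proof of Proposition 6.** Write $m_j=\mathbb E\tau_0^j$, $a=n/m_2$ and $\kappa=\mathbb E\,x_q^\top\hat\Sigma x_q>0$. Ridge is optimal in the stated class, and

$$\mathcal R(\hat y^\star)-\mathcal R(0)=-\mathbb E\operatorname{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\big]\ge-\frac\kappa\lambda=-\frac{a\kappa}{\theta^2}. \tag{14}$$

Take a scalar first layer with $\beta_0=0$ and $a_0=a/\theta^2$. Take $P_2=\omega\theta^{-2}ee^\top$ and $Q_2=ee^\top$, with $\omega$ to be chosen. The prediction is

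$$\hat y=a_0\Big(1+\frac{\omega\,|y-a_0Xb|^2}{n\theta^2}\Big)b^\top x_q.$$

Define $\varphi(z)=a(1+\omega|z|^2/n)\,z^\top Xx_q/n$. Since $y/\theta=\tau_0\varepsilon+Xw/\theta$, expanding the polynomial $\theta\hat y$ in $\theta^{-1}$ gives

$$\theta\hat y=\varphi(\tau_0\varepsilon)+\theta^{-1}\nabla\varphi(\tau_0\varepsilon)^\top Xw+O(\theta^{-2}).$$

The remainder is bounded in $L^2$ as stated, because $\tau_0$ is bounded and $\mathbb E\|\Sigma\|^9<\infty$. The first term is independent of $w$. Consequently

$$\theta^2\big(\mathcal R(\hat y)-\mathcal R(0)\big)\to\mathbb E\,\varphi(\tau_0\varepsilon)^2-2\,\mathbb E\,\nabla\varphi(\tau_0\varepsilon)^\top Xx_q.$$

Using $\mathbb E\,|\varepsilon|^2(\varepsilon^\top v)^2=(n+2)|v|^2$, we find

$$\mathbb E\,\varphi^2=a\kappa\Big[1+2\omega\Big(1+\frac2n\Big)\frac{m_4}{m_2}\Big]+O(\omega^2),\qquad \mathbb E\,\nabla\varphi^\top Xx_q=a\kappa\Big[1+\omega\Big(1+\frac2n\Big)m_2\Big].$$

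The limit therefore equals

$$-a\kappa+2a\kappa\,\omega\Big(1+\frac2n\Big)\frac{m_4-m_2^2}{m_2}+O(\omega^2).$$

Since $\tau_0$ is not constant, $m_4>m_2^2$. A small $\omega<0$ makes the limit strictly less than $-a\kappa$. Comparison with (14) completes the proof. □
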